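\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\vec{G}_N}
\newcommand{\fe}{\mathfrak{e}}

\title{GMRES bounds for shifted and scaled complex Ginibre matrices\\
by counting walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Greenbaum, and Trogdon proved two almost sure bounds for the GMRES
residual of $(\vec I+\sigma\G)\vec x=\vec b$. Here $\G$ is an $N\times N$
complex Ginibre matrix, $\sigma\in(0,1)$ and the iteration number are fixed,
$N\to\infty$, and $\vec b$ may depend on $\G$. We derive both bounds, with
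their constants, from one counting inequality and an average over the unit
sphere. The proof uses no limit theorem for random matrices and no spectral
sets. The same count recovers the limiting residual when $\vec b$ is
independent of $\G$. A separate appendix, which does rely on known limit
theorems, shows that the best spectral set constant for the numerical range of
$\G$ converges almost surely to $\sqrt2$.
\end{abstract}

\noindent\textbf{Key words.} GMRES, Ginibre matrices, matrix powers, moment
method, numerical range

\noindent\textbf{AMS subject classifications.} 65F10, 60B20, 15A60

\section{Introduction}

The convergence of GMRES \cite{SS} on a non-normal linear system
$\vec A\vec x=\vec b$ is not determined by the eigenvalues of $\vec A$, and
random matrices offer one of the few settings in which it can be described
explicitly. Started from the zero vector, the method produces at step $k$ a
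residual with
\begin{equation}\label{eq:gmres}
  \|\vec r^{(k)}\|=\min_{\substack{\deg(q)\le k\\ q(0)=1}}\|q(\vec A)\vec b\|.
\end{equation}
Chen, Greenbaum, and Trogdon \cite{CGT} analyzed this quantity for
$\vec A=\vec I+\sigma\G$, where $\G$ is a complex Ginibre matrix. Their main
bound \cite[Theorem 3.4]{CGT} consists of two estimates, valid for fixed $k$
as $N\to\infty$, in which the right hand side is allowed to depend on the
matrix.

In \cite{CGT} each estimate comes from a spectral set. The first uses
pseudospectra, and rests on the limiting spectral law of
information-plus-noise matrices \cite{DS} and the absence of eigenvalues
outside its support \cite{BS}. The second uses the limiting shape of the
numerical range \cite{CGLZ} and a perturbative case of Crouzeix's conjecture.
That conjecture has since been proved in general; see Lorist and Schwenninger
\cite{LS}, who also report an independent proof. For the second estimate,
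Berger's power inequality \cite{Pearcy} would already be enough. Either way,
one still needs the limit of the extreme eigenvalues of Wigner matrices to
locate the numerical range.

Both estimates in \cite{CGT} are obtained with the polynomial $q(z)=(1-z)^k$.
Inserting it directly in \eqref{eq:gmres} gives
\begin{equation}\label{eq:power}
  \frac{\|\vec r^{(k)}\|}{\|\vec b\|}\le\sigma^k\|\G^k\|,
\end{equation}
so only the norm of a power is at issue. Such norms were studied by Geman
\cite{Geman} and by Bai and Yin \cite{BY}, who obtained the asymptotic bound
$k+1$ for real matrices with iid entries. The strong convergence theorem of
Haagerup and Thorbj{\o}rnsen \cite{HT}, combined with \cite{Larsen}, gives the
exact limit $\|\G^k\|^2\to(k+1)^{k+1}/k^k$. These values are sharper than the
ones we obtain, but quoting them would leave the work to a delicate
enumeration of graphs for high trace moments, or to the proof of strong
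convergence.

Our contribution is a short and complete argument for \eqref{eq:power} that
reaches the constants of \cite{CGT}. In place of traces we use the moments of
$\|\G^k\vec b\|$ for a fixed vector $\vec b$. These satisfy a product bound,
valid for every order and every dimension, whose proof needs no classification
of graphs. Taking the order proportional to $N$ and averaging over $\vec b$
then controls the operator norm. The two estimates of \cite{CGT} are two
choices of parameters in the resulting inequality.

The tools are classical. Recovering an operator norm from a random vector on
the sphere goes back at least to Dixon \cite{Dixon}. Comparing a maximum with
high moments over a group orbit is the method of Barvinok \cite{Barvinok}, and
Dartois and McKenna \cite{DM} use a related moment approach for random
tensors. Encoding a walk by its successive exits from each vertex is the
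device behind the enumeration of Eulerian circuits \cite{AEB}. Moments of
fixed order of the Frobenius norm of $\G^k$ are studied through Gaussian
expansions in \cite{SD}. We have not found Lemma~\ref{lem:walks}, or this use
of it, in the literature.

\section{Preliminaries}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm or the
operator norm it induces. A standard complex Gaussian is a random variable $g$
with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. The complex Ginibre matrix is
$\G=\vec X/\sqrt N$, where $\vec X$ is $N\times N$ with independent standard
complex Gaussian entries. All the matrices $\G$ are defined on one probability
space; how they are coupled is irrelevant. The relation ``$Y_N\lesssim c$
almost surely as $N\to\infty$'' of \cite{CGT} means that
$\limsup_N Y_N\le c$ almost surely, and we use the latter form.

\subsection{Elementary distributional facts}
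The law of $\G$ is unchanged by conjugation with a fixed unitary matrix. For
integers $a,b\ge0$, integration in polar coordinates gives
\begin{equation}\label{eq:gauss}
  \EE\, g^a\,\overline g^{\,b}=\begin{cases}a!&a=b,\\0&a\ne b.\end{cases}
\end{equation}
If $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb C^N$, $N\ge2$,
and $\vec u$ is a fixed unit vector, then $|\vec u^*\boldsymbol\xi|^2$ has the
$\operatorname{Beta}(1,N-1)$ distribution. Hence, for integers $p\ge1$,
\begin{equation}\label{eq:beta}
  \EE\,|\vec u^*\boldsymbol\xi|^{2p}=\binom{N+p-1}{p}^{-1}.
\end{equation}

\section{GMRES on Ginibre systems}

Fix $\sigma\in(0,1)$ and an integer $k\ge1$. Let $\vec r_N^{(k)}$ be the step
$k$ GMRES residual for $(\vec I+\sigma\G)\vec x=\vec b_N$, where
$\vec b_N\neq\vec 0$. Following \cite{CGT}, define for $\eta>1$
\begin{equation}\label{eq:e}
  \fe(\eta):=\frac{8d^2-(9-8d)^{3/2}-36d+27}{8(1-d)},\qquad d:=1-\eta^2 .
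\end{equation}
For us this is only an explicit function; its spectral meaning plays no role.

In Section~\ref{sec:walks} we bound the moments of $\|\G^k\vec b\|$ for fixed
$\vec b$. In Section~\ref{sec:powers} we convert this into a bound for the
operator norm:

\begin{proposition}\label{prop:powers}
For each fixed $k\ge1$, $v>0$, and $\theta\in(0,1)$, almost surely
\[
  \limsup_{N\to\infty}\|\G^k\|^2\le
  B(v,\theta):=\frac1\theta\left(\frac{1+v/2}{(1-\theta)^{1/v}}\right)^{k}.
\]
\end{proposition}

Choosing $v$ and $\theta$, as we do in Section~\ref{sec:main}, yields the main
bound \cite[Theorem 3.4]{CGT}:

\begin{theorem}\label{thm:main}
Fix $\sigma\in(0,1)$ and $k\ge1$. With probability one, for every choice of
nonzero vectors $\vec b_N$, including choices that depend on $\G$,
\[
  \limsup_{N\to\infty}\frac{\|\vec r_N^{(k)}\|}{\|\vec b_N\|}
  \le\min_{\eta>1}\eta\,\fe(\eta)^{-1/2}(\sigma\eta)^k
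  \qquad\text{and}\qquad
  \limsup_{N\to\infty}\frac{\|\vec r_N^{(k)}\|}{\|\vec b_N\|}
  \le2(\sqrt2\,\sigma)^k .
\]
\end{theorem}

Sections~\ref{sec:walks}, \ref{sec:powers}, and \ref{sec:main} contain the
whole proof, and the rest of the paper is not needed for it. In
Section~\ref{sec:indep} we use the same expansion to recover
\cite[Theorem 3.1]{CGT}:

\begin{theorem}\label{thm:indep}
Fix $\sigma\in(0,1)$ and $k\ge1$. If $\vec b_N\ne\vec 0$ is independent of
$\G$, then as $N\to\infty$,
\[
  \frac{\|\vec r_N^{(k)}\|}{\|\vec b_N\|}\longrightarrow
  \left(\frac{1-\sigma^2}{1-\sigma^{2k+2}}\right)^{1/2}\sigma^k
  \qquad\text{in probability.}
\]
\end{theorem}

The two intermediate results of \cite{CGT}, on pseudospectra and on
Crouzeix's conjecture, are bypassed. We do not reprove the first. The second
is sharpened, by other means, in Appendix~\ref{app}.

\section{Moments of Krylov vectors}\label{sec:walks}

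The following inequality compares $k$ multiplications by $\G$ with a single
one: its right side equals $\EE\|\G\vec b\|^{2kp}$.

\begin{lemma}\label{lem:walks}
For all integers $N,k,p\ge1$ and every deterministic unit vector
$\vec b\in\mathbb C^N$,
\[
  \EE\,\|\G^k\vec b\|^{2p}\le\prod_{j=0}^{kp-1}\Big(1+\frac jN\Big).
\]
\end{lemma}

\begin{proof}
By unitary invariance we may take $\vec b=\vec e_1$. Put $n=kp$. Consider
walks on $[N]$, with loops and repetitions allowed, and give a step from $x$
to $y$ the weight $X_{xy}$. Call an ordered list of $p$ walks, each having $k$
steps and ending at $1$, a \emph{bundle}. For a bundle $w$, let $X_w$ be the
product of the weights of its $n$ steps and let $s(w)\in[N]^p$ be its list of
starting vertices. Expanding the matrix products,
\begin{equation}\label{eq:expand}
  \|\vec X^k\vec e_1\|^{2p}
  =\sum_{s\in[N]^p}\Big|\prod_{a=1}^p(\vec X^k)_{s_a,1}\Big|^2
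  =\sum_w\ \sum_{w':\,s(w')=s(w)}X_w\overline{X_{w'}} .
\end{equation}

Fix $w$. Let $m_{xy}$ be its number of steps from $x$ to $y$, and let
$d_x=\sum_ym_{xy}$. By \eqref{eq:gauss}, $\EE X_w\overline{X_{w'}}$ equals
$\prod_{x,y}m_{xy}!$ if $w'$ has the same step counts as $w$, and is zero
otherwise. Given such a $w'$, traverse its walks in order and list, at each
vertex $x$, the successive destinations of the steps leaving $x$. These lists
determine $w'$: from each prescribed starting vertex in turn, take $k$ steps,
always following the first unused entry at the current vertex. There are at
most $d_x!/\prod_ym_{xy}!$ possible lists at $x$. The inner sum in
\eqref{eq:expand} therefore has expectation at most $\prod_xd_x!$.

A bundle is specified by the sequence of the $n$ vertices from which its steps
leave, and this is an arbitrary element of $[N]^n$. There are
$\binom{N+n-1}{n}$ possible vectors $(d_x)$, and each arises from
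$n!/\prod_xd_x!$ sequences. Hence
\[
  \EE\|\vec X^k\vec e_1\|^{2p}\le n!\binom{N+n-1}{n}=N(N+1)\cdots(N+n-1),
\]
and we divide by $N^n$.
\end{proof}

\section{Norms of powers of Ginibre matrices}\label{sec:powers}

We now remove the dependence on a fixed vector. If $\vec u$ is a top right
singular vector of a matrix $\vec A$, then
$\|\vec A\boldsymbol\xi\|\ge\|\vec A\|\,|\vec u^*\boldsymbol\xi|$. Averaging
over the sphere and using \eqref{eq:beta},
\[
  \|\vec A\|^{2p}\le\binom{N+p-1}{p}\,
  \EE_{\boldsymbol\xi}\|\vec A\boldsymbol\xi\|^{2p}.
\]
Take $\vec A=\G^k$, with $\boldsymbol\xi$ independent of $\G$, and apply
Lemma~\ref{lem:walks} for each value of $\boldsymbol\xi$. This gives
\begin{equation}\label{eq:moment}
  \EE\|\G^k\|^{2p}\le\binom{N+p-1}{p}\prod_{j=0}^{kp-1}\Big(1+\frac jN\Big)
  \le\theta^{-p}(1-\theta)^{-N}\Big(1+\frac{kp}{2N}\Big)^{kp}.
\end{equation}
In the last step we used the arithmetic--geometric mean inequality and the
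fact that $\binom{N+p-1}{p}\theta^p$ is one term of the binomial series for
$(1-\theta)^{-N}$.

Choose $p=\lceil vN/k\rceil$. As $N\to\infty$, the $p$th root of the right
side of \eqref{eq:moment} tends to $B=B(v,\theta)$. For any $\epsilon>0$ and
all large $N$, Markov's inequality then gives
\[
  \PP\big[\|\G^k\|^2>B+2\epsilon\big]
  \le\Big(\frac{B+\epsilon}{B+2\epsilon}\Big)^{vN/k}.
\]
This is summable in $N$, so the Borel--Cantelli lemma proves
Proposition~\ref{prop:powers}.\qed

\section{Deferred proofs}

\subsection{Proof of the main bound}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:power}, which holds for all right hand sides at once, it suffices
to choose the parameters in Proposition~\ref{prop:powers}. The second estimate
follows from
\[
  B(1,\tfrac14)=4\big(\tfrac32\cdot\tfrac43\big)^k=4\cdot2^k .
\]

For the first, let $\eta>1$ and define $v>0$ by $\eta^2=(1+v)(1+v/2)$. Take
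$\theta=v^2/(1+v)^2$. Since $\log(1+v)\ge v/(1+v)$,
\[
  \frac1{1-\theta}=1+\frac{v^2}{1+2v}\le\exp\Big(\frac{v^2}{1+v}\Big)\le(1+v)^v,
\]
and so
\begin{equation}\label{eq:eta}
  B(v,\theta)\le(1+1/v)^2\,\eta^{2k}.
\end{equation}
In \eqref{eq:e} we have $d=-(3v+v^2)/2$ and $9-8d=(3+2v)^2$, so the numerator
is $2v^3(2+v)$ and the denominator is $4(1+v)(2+v)$. Thus
\begin{equation}\label{eq:compare}
  \fe(\eta)=\frac{v^3}{2(1+v)},\qquad
  \frac{\eta^2}{\fe(\eta)}=(1+1/v)^2(1+2/v).
\end{equation}
Therefore $B(v,\theta)\le\eta^{2k+2}/\fe(\eta)$. This last expression is
deterministic and tends to infinity as $\eta\downarrow1$ and as
$\eta\to\infty$, so we may take $\eta$ to be its minimizer.
\end{proof}

\begin{remark}
Differentiating shows that the minimizer corresponds to $v=2/k$. By
\eqref{eq:eta} and \eqref{eq:compare}, the proof therefore gives the first
estimate with a factor $\sqrt{k+1}$ to spare.
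\end{remark}

\subsection{Independent right hand sides}\label{sec:indep}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
After conditioning on $\vec b_N$ and rescaling, unitary invariance lets us
take $\vec b_N=\vec e_1$. We show that the Gram matrix
$\Gamma_{ij}=(\G^i\vec e_1)^*(\G^j\vec e_1)$, $0\le i,j\le k$, converges to
the identity in probability.

Clearly $\Gamma_{00}=1$. For $j\ge1$, keeping only the terms $w'=w$ in the
expectation of \eqref{eq:expand} with $p=1$ gives $\EE\Gamma_{jj}\ge1$, while
Lemma~\ref{lem:walks} gives $\EE\Gamma_{jj}^2\le1+O(1/N)$. Hence
$\EE(\Gamma_{jj}-1)^2=O(1/N)$. For $i<j$,
\[
  N^{i+j}|\Gamma_{ij}|^2=\sum_{s,t\in[N]}(\vec X^j)_{s1}(\vec X^i)_{t1}\,
  \overline{(\vec X^i)_{s1}(\vec X^j)_{t1}} .
\]
Expand in walks as before. The unconjugated pair of walks is specified by its
$i+j$ departure vertices. If these are distinct and different from $1$, then
the only walk from $s$ to $1$ made of its steps has length $j\ne i$, and the
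pair contributes zero to the expectation. There are $O(N^{i+j-1})$ other
pairs. Each is matched by at most $(i+j)!$ conjugated pairs, and each match
contributes at most $(i+j)!$. Thus $\EE|\Gamma_{ij}|^2=O(1/N)$.

Writing $q(z)=\sum_{j=0}^ka_j((z-1)/\sigma)^j$ in \eqref{eq:gmres}, we get
\[
  \|\vec r_N^{(k)}\|^2=\min\Big\{\vec a^*\boldsymbol\Gamma\vec a:
  \sum_{j=0}^ka_j(-\sigma)^{-j}=1\Big\}.
\]
Since $\|\boldsymbol\Gamma-\vec I\|\to0$ in probability, this converges to the
corresponding minimum of $\|\vec a\|^2$. By Cauchy--Schwarz, that minimum is
$(\sum_{j=0}^k\sigma^{-2j})^{-1}=\sigma^{2k}(1-\sigma^2)/(1-\sigma^{2k+2})$.
\end{proof}

\appendix
\section{What is the limiting Crouzeix ratio of a Ginibre matrix?}\label{app}

Let $W(\vec A)=\{\vec u^*\vec A\vec u:\|\vec u\|=1\}$ be the numerical range,
and set
\[
  C_N:=\sup\{\|q(\G)\|:\ q\text{ a polynomial with }|q|\le1\text{ on }W(\G)\}.
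\]
By polynomial approximation, this is the best spectral set constant for
$W(\G)$. It is shown in \cite[Theorem 3.3]{CGT} that $\limsup C_N\le2$ almost
surely, and \cite[Appendix A]{CGT} asks, on numerical evidence, whether $2$
can be replaced by $\sqrt2$. It can.

\begin{theorem}\label{thm:sqrt2}
For complex Ginibre matrices, $C_N\to\sqrt2$ almost surely as $N\to\infty$.
\end{theorem}

Unlike the body of the paper, this proof uses substantial outside results. Let
$\ell_1,\ell_2$ be the creation operators on the full Fock space over
$\mathbb C^2$. They are isometries with orthogonal ranges, and
$c=\ell_1+\ell_2^*$ is Voiculescu's circular operator, with $\|c\|=2$
\cite{VDN}. We use the following three facts.
\begin{itemize}
\item[(i)] Almost surely, $\|q(\G)\|\to\|q(c)\|$ for every polynomial $q$.
This is \cite[Theorem A]{HT}, applied to the independent GUE matrices
$(\G+\G^*)/\sqrt2$ and $(\G-\G^*)/(\mathrm i\sqrt2)$.
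\item[(ii)] Almost surely, $W(\G)$ converges in Hausdorff distance to the disk
$\{|z|\le\sqrt2\}$ \cite[Theorem 4.1]{CGLZ}. As $W(\G)$ is convex, it
eventually contains any smaller concentric disk.
\item[(iii)] If $T$ is a Hilbert space contraction and $f$ is analytic near
the closed unit disk, then $\|f(T)\|\le\max_{|z|\le1}|f(z)|$ \cite{vN}.
\end{itemize}

\begin{proof}
The lower bound follows from (i) and (ii) with $q(z)=z$, since
$2/\sqrt2=\sqrt2$.

For the upper bound, introduce the Hilbert norm
$\|x\|_\circ^2=\|x\|^2+\|\ell_2^*x\|^2$, so that
$\|x\|\le\|x\|_\circ\le\sqrt2\|x\|$. With $y=\ell_2^*x$ we have
$cx=\ell_1x+y$ and $\ell_2^*cx=\ell_2^*y$. Therefore
\begin{align*}
  \|cx\|_\circ^2
  &=\|x\|^2+\|y\|^2+2\operatorname{Re}\langle x,\ell_1^*y\rangle+\|\ell_2^*y\|^2\\
  &\le2\|x\|^2+\|y\|^2+\|\ell_1^*y\|^2+\|\ell_2^*y\|^2
  \le2\|x\|^2+2\|y\|^2=2\|x\|_\circ^2 .
\end{align*}
So $c/\sqrt2$ is a contraction in the new norm. If $f$ is analytic and bounded
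by $1$ on $\{|z|<\sqrt2\}$, then (iii) gives
\begin{equation}\label{eq:vn}
  \|f(\rho c)\|\le\sqrt2\qquad\text{for all }\rho\in(0,1).
\end{equation}

It remains to pass from $c$ to $\G$ uniformly in the polynomial. By
Proposition~\ref{prop:powers} and \eqref{eq:eta} with $\eta=1.1$, there is a
fixed $m$ with $\limsup\|\G^m\|<1.2^m$ almost surely. Fix an outcome for which
this, (i), and (ii) hold. For large $N$ we have $\|\G\|\le3$, so
submultiplicativity gives $\|\G^j\|\le3^m\,1.2^j$ for all $j\ge0$. By (i), the
powers of $c$ obey the same bound.

Suppose that, along a subsequence, polynomials $q_N$ satisfy $|q_N|\le1$ on
$W(\G)$ and $\|q_N(\G)\|\ge\sqrt2+\epsilon$ for some $\epsilon>0$. By (ii) and
Montel's theorem, a further subsequence converges locally uniformly on
$\{|z|<\sqrt2\}$ to an analytic $f$ with $|f|\le1$. For large $N$, Cauchy's
estimate bounds the $j$th Taylor coefficients of $q_N$ and $f$ by $1.3^{-j}$.
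The terms of degree above $D$ in $q_N(\G)$, and in $f(\rho c)$ for
$\rho\le1$, thus contribute at most $3^m\sum_{j>D}(12/13)^j$ in norm. The
finitely many remaining coefficients of $q_N$ converge to those of $f$.
Applying (i) to the degree $D$ Taylor polynomial of $f$ and letting
$D\to\infty$, we obtain, along the subsequence,
\[
  \lim\|q_N(\G)\|=\|f(c)\|=\lim_{\rho\uparrow1}\|f(\rho c)\|\le\sqrt2
\]
by \eqref{eq:vn}. This is a contradiction.
\end{proof}

\end{document}
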